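\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{assumption}[propo]{Assumption}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pc}{p^{\mathrm c}}
\newcommand{\pe}{p^{\mathrm e}}
\newcommand{\hnu}{\widehat\nu}

\title{Multi-Product Dynamic Pricing in High Dimensions:\\ Exact Minimax Regret and a Sharp Threshold for Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

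\begin{abstract}
A seller prices $N$ substitutable products for each of $T$ customers. Demand is multinomial logit, and both the appeal and the price sensitivity of a product depend on $d$ features through unknown coefficients. The optimal regret is known to be of order $\sqrt{dT}$, up to logarithms. For high-dimensional features with independent coordinates and $d^3\ll T\le e^{o(d)}$, we determine it exactly to first order, as an explicit function of the revenue $V$ that a clairvoyant gains over the best single price. This function has a phase transition. Below an explicit critical value of $V$, no policy improves on a single price in the worst case, and it is optimal to leave the price sensitivities unlearned. Above it, learning pays on every instance. One policy attains the whole curve without knowing $V$. It runs a few large price experiments and then deliberately exaggerates the estimated price differences between products. The minimax regret is $(C_N+o(1))\sqrt{dT}$ with an explicit $C_N$, which tends to zero like $1/\sqrt{\log N}$. No explore-then-commit policy attains it, and policies that only perturb prices slightly miss it by a factor of order at least $\sqrt{\log N}$.
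\end{abstract}

\section{Introduction}

A marketplace with millions of distinct listings, such as a platform for short-term rentals, cannot estimate a demand curve for each of them. It can describe each listing by a long feature vector and learn how features affect demand. It can also ignore the features and charge one well-chosen price. The choice involves a tradeoff. Sales at a common price show how attractive each feature is at that price, but they do not show how features affect the sensitivity to price. To learn this the seller must vary prices, which costs revenue.

Javanmard, Nazerzadeh and Shao~\cite{JNS} modeled this problem with multinomial logit (MNL) demand and feature-dependent price sensitivity. Their aim was to understand how uncertainty about price sensitivity determines the best achievable regret. The order of that regret is now known to be $\sqrt{dT}$, up to logarithms, for $d$ features and $T$ customers. The order does not tell a seller whether to learn or how to experiment, since very different policies attain it.

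We solve the tradeoff to first order in high dimensions. Let $V$ be the revenue that a clairvoyant seller gains, over the whole horizon, relative to the best single price. We show that the optimal worst-case regret among instances with a given $V$ is
\[
\kappa\sqrt{dT}\;F\Big(\frac{V}{\kappa\sqrt{dT}},\,\omega\Big)+o(\sqrt{dT}).
\]
Here $\kappa$ and $\omega$ are explicit functions of the demand for an average product, and
\begin{equation}\label{eq:F}
F(r,\omega)=\min_{S,U\ge0}\left\{r+\omega S+U-2\sqrt{rU-\log\frac{1+r(S+U)}{1+rS}}\right\}.
\end{equation}
The variables $S$ and $U$ are the amounts of information collected through large experiments and through small price differences. The number $\omega\in(0,1]$ is the relative cost of the first kind.

\subsection{Related Work}

Without features, regret of order $\sqrt T$ is optimal for parametric demand, up to logarithms, and it is attained by forced experiments or forced price dispersion~\cite{BR,KZ,dBZ}. With features and known price sensitivity, logarithmic regret is possible~\cite{JN}. For one product with feature-dependent sensitivity, Ban and Keskin~\cite{BK} obtained $\widetilde O(d\sqrt T)$. Xu and Wang~\cite{XW} and Zhao, Jiang and Yu~\cite{ZJY} proved upper bounds $O(\sqrt{dT\log T})$ and lower bounds $\Omega(\sqrt{dT})$. Their policies use random perturbations, explore-then-commit, or confidence bounds. Chai et al.~\cite{CDFW} give conditions under which linear demand admits dimension-free regret for long horizons.

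For several products, \cite{JNS} proves a lower bound $\Omega(\sqrt T)$ and states an upper bound $O(\log(Td)(\sqrt T+d\log T))$. Corollary~\ref{cor:main} at $T=d^4$ shows that the latter cannot hold with a constant independent of $d$, even for well-conditioned features. Perivier and Goyal~\cite{PG} obtained $O(d\sqrt T\log T)$ for adversarial features, and Erginbas et al.~\cite{ECR} added assortment decisions. The best bound we know is $\widetilde O(\sqrt{dT\log N})$, due to Zhang et al.~\cite{ZHSBZ}. These results hold for more general features than ours, but they determine the regret only up to constant or logarithmic factors.

Our result is in the spirit of Pinsker's exact minimax risk for estimation~\cite{Pinsker}. Singhvi, Zou and Bhattacharjee~\cite{SZB} recently computed exact Bayes regret for Gaussian bandits with $T$ proportional to $d$. Our lower bound uses the van Trees inequality~\cite{GL}, which Keskin and Zeevi~\cite{KZ} applied to pricing. It also bounds the gain from learning by the size of a posterior mean, as is done for linear bandits in~\cite{RT,DM}. The threshold is an instance of the principle of Radner and Stiglitz~\cite{RS} that a little information may not be worth its cost. Incomplete learning and abrupt changes in experimentation are known for discounted problems~\cite{Roth,KR}. Here they occur without discounting.

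\subsection{Contributions and Challenges}

We prove matching upper and lower bounds for the curve~\eqref{eq:F}. They have three consequences.
\begin{enumerate}
\item \emph{A threshold for learning.} Feature-based pricing beats a single price in the worst case if and only if $V$ exceeds $\kappa\sqrt{\omega(1-\omega/2)\,dT}$, to first order.
\item \emph{An optimal way to experiment.} The optimal policy first posts one particular price vector on a vanishing fraction of periods. It then widens the price differences that its estimates recommend. The exaggeration costs revenue only to second order, but adds information to first order.
\item \emph{More products help.} The minimax constant is of order $1/\sqrt{\log N}$. For large $N$, giving one product away is an asymptotically optimal experiment.
\end{enumerate}

The lower bound must cover every adaptive mixture of small and large price changes, and no step may lose a constant factor. We reduce all policies to a deterministic control problem, which Cauchy--Schwarz solves. For the upper bound, the difficulty is that the experiment is aligned with the current estimation error. We estimate each batch separately, so that errors are martingale differences up to negligible terms. We then show that the information in a batch is nearly isotropic for all the pricing rules we use.

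\section{Model}\label{sec:model}

In each period $t\le T$, a customer considers $N\ge1$ products. Product $i$ has features $x_{it}=(1,z_{it})$ with $z_{it}\in\R^d$. The seller sees $Z_t=(z_{1t},\dots,z_{Nt})$, posts prices $p_t\in[0,p_{\max}]^N$, and observes which product, if any, is bought. We drop $t$ when discussing one period. The unknown parameter is $\nu=(\alpha,\theta,\beta,\gamma)\in\R^{2d+2}$, and product $i$ has mean utility
\[
u_i=\alpha_i-\beta_ip_i,\qquad \alpha_i=\alpha+\ip{\theta}{z_i},\qquad \beta_i=\beta+\ip{\gamma}{z_i}.
\]
It is bought with probability $q_i=e^{u_i}/(1+\sum_je^{u_j})$, and $q_\emptyset=1-\sum_iq_i$. The expected revenue is $R(p)=\sum_ip_iq_i$. This is the model of~\cite{JNS}, with the intercept written separately. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms.

\begin{assumption}\label{ass:features}
The vectors $z_{it}$ are i.i.d., with a law known to the seller. Their coordinates are independent, with mean zero, variance one and absolute value at most $K$. If $N=1$, each coordinate $\zeta$ also satisfies $\min_{a,b}\E(\zeta^2-a-b\zeta)^2\ge1/K$.
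\end{assumption}

The last condition excludes two-valued features when there is a single product. A known invertible linear transformation of $x_{it}$ can be absorbed into the parameter.

\begin{assumption}\label{ass:param}
The parameter belongs to
\[
\Theta=\{\nu:\ (\alpha,\beta)\in\mathcal A,\ K|\theta|_1\le W_1,\ K|\gamma|_1\le W_2\},
\]
where $\mathcal A=[\alpha_{\min},\alpha_{\max}]\times[\beta_{\min},\beta_{\max}]$, $W_1>0$ and $0<W_2<\beta_{\min}$. The cap $p_{\max}$ strictly exceeds all revenue-maximizing prices for $(\alpha_i,\beta_i)\in\mathcal A+[-W_1,W_1]\times[-W_2,W_2]$.
\end{assumption}

\begin{assumption}\label{ass:regime}
Limits are taken as $d\to\infty$, with $T=T_d$ known, $T/d^3\to\infty$ and $(\log T)/d\to0$. The quantities $N,K,\mathcal A,W_1,W_2,p_{\max}$ are fixed.
\end{assumption}

The hardest instances have $|\gamma|$ of order
\[
\eps=(d/T)^{1/4},\qquad\text{for which}\qquad T\eps^2=d/\eps^2=\sqrt{dT}.
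\]
The condition $T\gg d^3$ says that $\eps\sqrt d\to0$. It ensures that such instances have positive price sensitivities for all feature values.

Let $\Theta^+$ be the set of points within $\ell_1$ distance $s_0$ of $\Theta$. The constant $s_0>0$ is small enough that, on $\Theta^+$, sensitivities stay bounded away from zero and optimal prices stay bounded away from $p_{\max}$. The letters $c,C$ denote positive constants that depend only on the fixed quantities. For functions of $Z$ we write $\|f\|_k=(\E|f(Z)|^k)^{1/k}$, $\|f\|=\|f\|_2$, and $(f,f')$ for the $L^2$ inner product. By Hoeffding's inequality, $\|\ip{v}{z_i}\|_8\le C|v|$.

\section{Benchmark policy}

The benchmark knows $\nu$ and posts the revenue-maximizing prices $p^\nu=p^\nu(Z)$. With $\reg_\nu(p)=R(p^\nu)-R(p)$, the regret of a possibly randomized policy $\pi$ is
\[
\Regret^\pi(\nu)=\E\sum_{t\le T}\reg_\nu(p_t).
\]
The price formula below is from~\cite[Proposition 3.1]{JNS}. We also need an exact expression for the loss. Let $\chi(s)=e^s-1-s$.

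\begin{propo}\label{prop:bench}
We have $p_i^\nu=1/\beta_i+B$, where $B$ is the unique solution of $B=\sum_i\beta_i^{-1}e^{\alpha_i-1-\beta_iB}$. For every $p$,
\begin{equation}\label{eq:loss}
\reg_\nu(p)=\sum_i\frac{q_i(p)}{\beta_i}\,\chi\big(\beta_i(p_i-p_i^\nu)\big).
\end{equation}
\end{propo}

The \emph{baseline} of $\nu$ is the market with the same $(\alpha,\beta)$ and $\theta=\gamma=0$. There all products have the same optimal price $p_0$, which solves $\beta p_0=1+Ne^{\alpha-\beta p_0}$. Each sells with probability $q=(1-1/(\beta p_0))/N$. Let $q_i^0(p)$ and $\ell(p)$ be the choice probabilities and the loss~\eqref{eq:loss} in the baseline. Define
\begin{gather}
I(p)=\frac{\beta}{2(1-q)}\sum_iq_i^0(p)\big(1-q_i^0(p)\big)(p_i-p_0)^2,\notag\\
\kappa=\frac1{2\beta}\sqrt{\frac{Nq}{1-q}},\qquad
\omega=\inf_{p\in[0,p_{\max}]^N,\ p\ne p_0\one}\frac{\ell(p)}{I(p)}.\label{eq:constants}
\end{gather}
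The quantity $I(p)$ measures the information about $\gamma$ gained by posting $p$. It is normalized so that $\ell/I=1+O(|p-p_0\one|)$. The ratio therefore extends to a positive function that is jointly continuous in $(\alpha,\beta,p)$. Hence $\omega\in(0,1]$, and $\omega$ is continuous in $(\alpha,\beta)$.

The value of feature-based pricing and its normalized version are
\[
V(\nu)=T\min_{y\in[0,p_{\max}]}\E\,\reg_\nu(y\one),\qquad r(\nu)=\frac{V(\nu)}{\kappa\sqrt{dT}}.
\]
Finally, we split the benchmark prices into a mean and a centered part, and rescale the norm:
\[
\bar p(\nu)=\E\,p_1^\nu,\qquad D(\nu)=p^\nu-\bar p(\nu)\one,\qquad \|f\|_*^2=\frac{\beta q}{2\kappa\eps^2}\|f\|^2 .
\]

\section{Probe-then-Amplify Policy (PtA)}

The policy works in batches. Within a batch it uses one randomized pricing rule. The \emph{estimate of a batch} is the maximum likelihood estimator over $\Theta^+$, computed from that batch alone. \emph{Random prices} are independent and uniform on $[0,p_{\max}]$. Batch lengths are rounded up, and the policy stops after period $T$. Its only tuning parameter is a small $\delta>0$.

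\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1: the PtA policy}
\begin{enumerate}
\item \underline{Pilot.} Run two batches of $\delta\sqrt{dT}$ periods with random prices. Call their estimates $\hnu'$ and $\hnu''$. In every later period, independently with probability $\delta\eps^2$, post random prices in place of those prescribed below.

\item \underline{Large heterogeneity.} If $\|D(\hnu')\|^2>\delta^{-3}\eps^2$, post $p^{\hnu'}$ for a batch of $\delta^2T$ periods. Then post the optimal prices for the estimate of that batch until the end. Otherwise go to line 3.

\item \underline{Plan.} Below, a hat on a baseline quantity means that it is evaluated at the $(\alpha,\beta)$ components of $\hnu'$. Set $\pc=\bar p(\hnu')$ and
\[
\hat r=\min\Big\{\|D(\hnu')\|_{\hat*}^2,\ \max\big\{0,\,(D(\hnu'),D(\hnu''))_{\hat*}\big\}\Big\}.
\]
Let $(S-\delta,U-\delta)$ attain the minimum in $F(\hat r,\hat\omega)$. Set $m=\lceil\delta^{-8}\rceil$ and $J_k=S+kU/m$. For $1\le k\le m$, take $\tau_k\propto J_{k-1}/(1+\hat rJ_{k-1})$ with $\sum_k\tau_k=1$, and $A_k=\sqrt{U/(m\tau_k)}$.

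\item \underline{Probe.} Let $\pe$ minimize $\hat\ell/\hat I$ over price vectors with $|p-\hat p_0\one|\ge\delta$. In a batch of $\delta^4T$ periods, post $\pe$ with probability $\min\{1,S\hat\kappa\eps^2/(\delta^4\hat I(\pe))\}$, and post $\pc\one$ otherwise. Call the estimate $\hnu_0$.

\item \underline{Amplify.} For $k=1,\dots,m$, put
\[
\bar\nu_{k-1}=\frac1{J_{k-1}}\Big(S\hnu_0+\frac Um\sum_{l=1}^{k-1}\hnu_l\Big),\qquad
a_k=A_k\frac{D(\bar\nu_{k-1})}{\|D(\bar\nu_{k-1})\|_{\hat*}}.
\]
Post $\pc\one+a_k(Z_t)$, clipped to $[0,p_{\max}]^N$, for a batch of $\tau_kT$ periods. Call the estimate $\hnu_k$.
\end{enumerate}
\end{minipage}}
\end{center}

If $D(\bar\nu_{k-1})=0$, we use in its place the vector of first features of the $N$ products.

To interpret line 5, define
\begin{equation}\label{eq:g}
g_r(J)=r-\frac r{1+rJ}=\frac{r^2J}{1+rJ}.
\end{equation}
The expression under the square root in~\eqref{eq:F} equals $\int_S^{S+U}g_r$. A myopic seller with information $J$ would post price differences of size $\sqrt{g_r(J)}$. At an optimum with $U>0$, the first-order condition is $\int_S^{S+U}g_r=g_r(S+U)^2$. So, as $\delta\to0$, PtA multiplies the myopic differences by $g_r(S+U)/g_r(J)$. This factor decreases to one at the end of the horizon.

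\section{Regret Analysis for PtA}

Assumptions~\ref{ass:features}--\ref{ass:regime} are in force throughout.

\begin{thm}[Regret upper bound]\label{thm:upper}
For every sufficiently small fixed $\delta>0$,
\[
\limsup_{d\to\infty}\ \sup_{\nu\in\Theta}\left\{\frac{\Regret^{\rm PtA}(\nu)}{\sqrt{dT}}-\kappa F(r(\nu),\omega)\right\}\le C\delta,
\]
where $\kappa,\omega$ are those of the baseline of $\nu$, and $C$ does not depend on $\delta$. Hence the left side is at most zero if $\delta=\delta_d\to0$ slowly enough.
\end{thm}

The proof rests on three results, which are proved in the appendix. The first describes how the benchmark prices depend on $\nu$.

\begin{lemma}\label{lem:prices}
Let $\nu,\nu'\in\Theta^+$ and $\Delta=\nu'-\nu$.
\begin{enumerate}
\item[(a)] $\|D(\nu)\|_4\le C\|D(\nu)\|$ and $|\theta|^2+|\gamma|^2\le C\|D(\nu)\|$.
\item[(b)] $\|p^{\nu'}-p^\nu\|\le C|\Delta|$, and $|\bar p(\nu')-\bar p(\nu)-\ip v\Delta|\le C|\Delta|^2$ for a vector $v=v(\nu)$ with $|v|\le C$.
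\item[(c)] $\|D(\nu')-D(\nu)-L\Delta\|\le C(|\theta|+|\gamma|+|\Delta|)\,|\Delta|$, where
\[
(L\Delta)_i=-\frac{\ip{\Delta_\gamma}{z_i}}{\beta^2}+\frac q\beta\sum_j\ip{\Delta_\theta-p_0\Delta_\gamma}{z_j}.
\]
\item[(d)] $V(\nu)\asymp T\|D(\nu)\|^2$. Uniformly as $\|D(\nu)\|\to0$, $r(\nu)=(1+o(1))\|D(\nu)\|_*^2$.
\end{enumerate}
\end{lemma}

The second gives the estimation error of a batch, with its leading constant. Let $Q_{ij}=q_i\ind_{i=j}-q_iq_j$, for $1\le i,j\le N$.

\begin{propo}\label{prop:est}
Fix $c_1,c_2>0$. Consider a batch of $n\le T$ periods whose total Fisher information at $\nu\in\Theta$ is $H\succeq c_1\sqrt{dT}\,\mathrm{Id}$. Let $\hnu$ be its estimate. The following hold uniformly over $\nu$ and the pricing rule.
\begin{enumerate}
\item[(a)] There is a centered random vector $\xi$, with covariance $H^{-1}\preceq\eps^2(c_1d)^{-1}\mathrm{Id}$, such that
\[
\E|\hnu-\nu-\xi|^2=o(\eps^2),\qquad \E|\hnu-\nu|^4=O(\eps^4).
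\]
\item[(b)] Let $\sigma^2=\min_\mu\E\sum_iQ_{ii}(p_i-\mu)^2$, and let $\mu$ be the minimizer. If
\begin{equation}\label{eq:kurt}
\big\|\,\E\big[\,|p-\mu\one|^2\mid Z\big]\big\|\le c_2\sigma^2,
\end{equation}
then, up to additive terms $o(\eps^2)$,
\[
\E|\xi_\gamma|^2\le(1+o(1))\frac d{n\sigma^2},\qquad
\E|\xi_\theta-\mu\xi_\gamma|^2\le\frac{Cd}n,\qquad
\E|\xi|^2\le\frac{Cd}{n\sigma^2}.
\]
\end{enumerate}
\end{propo}

The third collects the properties of $F$. Put $r_c=\sqrt{\omega(1-\omega/2)}$.

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(a)] $F$ is continuous on $[0,\infty)\times(0,1]$, $0\le F\le r$, and $F\to0$ as $r\to\infty$. Every minimizer in~\eqref{eq:F} has $S\le2/\omega$ and $U\le2r+4$.
\item[(b)] $F(r,\omega)=r$ if and only if $r\le r_c$. The objective in~\eqref{eq:F} is at least $r+(1-r/r_c)(\omega S+U)$.
\item[(c)] $2\sqrt\omega-5\omega\le\max_rF(r,\omega)<2\sqrt\omega$.
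\end{enumerate}
\end{lemma}

The next theorem shows that no policy does better at any point of the curve, even if it is told $\alpha$, $\beta$ and $r$.

\begin{thm}[Regret lower bound]\label{thm:lower}
Fix $(\alpha,\beta)\in\mathcal A$ and $r>0$. There are priors $\Pi_d$ on the parameters in $\Theta$ with this baseline, such that $r(\nu)\to r$ uniformly on their supports and every sequence of policies satisfies
\[
\liminf_{d\to\infty}\frac{\E_{\nu\sim\Pi_d}\Regret^\pi(\nu)}{\kappa\sqrt{dT}}\ge F(r,\omega).
\]
Moreover:
\begin{enumerate}
\item[(i)] If all prices stay within $o(1)$ of $p_0$, the bound improves to $F(r,1)$.
\item[(ii)] If the policy ignores purchases made after the first $o(T)$ periods, the bound improves to $\min_{S\ge0}\{\omega S+r/(1+rS)\}$.
\item[(iii)] If $r<r_c$ and the policy attains the bound as a limit, then $\E\big|\E[\gamma\mid\text{all data}]\big|^2=o(\E|\gamma|^2)$.
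\end{enumerate}
\end{thm}

\begin{coro}\label{cor:main}
\begin{enumerate}
\item[(a)] The minimax regret is
\[
\inf_\pi\sup_{\nu\in\Theta}\Regret^\pi(\nu)=(C_N+o(1))\sqrt{dT},\qquad C_N=\max_{(\alpha,\beta)\in\mathcal A}\ \max_{r\ge0}\ \kappa F(r,\omega).
\]
\item[(b)] If $0<r\le r_c$, then under $\Pi_d$ no policy earns more than the best single price plus $o(\sqrt{dT})$. If $r>r_c$, then PtA with $\delta_d\to0$ slowly earns $\Omega(\sqrt{dT})$ more than the best single price, along every sequence of instances with this baseline and $r(\nu)\to r$.
\item[(c)] As $N\to\infty$ with $\mathcal A$ fixed, $\omega\sim2/\log N$ and $C_N\sim\beta_{\min}^{-1}\sqrt{2/\log N}$.
\end{enumerate}
\end{coro}

Both parts of PtA matter. The bound in (ii) tends to $2\sqrt\omega$ as $r\to\infty$. By Lemma~\ref{lem:F}(c), explore-then-commit is therefore never minimax, however its experiments are designed. The bound in (i) equals $1/\sqrt2$ at $r=1/\sqrt2$, for every $N$. Small perturbations alone therefore lose a factor of order at least $\sqrt{\log N}$.

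\subsection{Proof Sketch for Theorem~\ref{thm:lower}}

We draw $\gamma$ from a thin spherical shell and set $\theta=p_0\gamma$, so that the price $p_0$ is uninformative. Measure regret in units of $\kappa\sqrt{dT}$. After information $J$ has been collected, the van Trees inequality shows that the predictable part of the benchmark's price differences has squared size at most $g_r(J)$. Small price differences of size $A$ then incur regret at rate at least $r+A^2-2A\sqrt{g_r(J)}$, and add information at rate $A^2$. Large price changes cost at least $\omega$ per unit of information. Since $g_r$ is increasing, they are best made first. Cauchy--Schwarz then gives
\[
\int_0^1A\sqrt{g_r(J)}\,dt\le\Big(\int_S^{S+U}g_r\Big)^{1/2},
\]
which leads to~\eqref{eq:F}. The full proof is in Appendix~\ref{app:lower}.

\appendix
\section{Proof of Main Theorems}

Let $\varrho=\sum_i(|\ip\theta{z_i}|+|\ip\gamma{z_i}|)$. The benchmark prices are smooth in $(\alpha_i,\beta_i)_i$, which ranges over a fixed compact set. Hence $|p^\nu-p_0\one|\le C\varrho$, and~\eqref{eq:loss} gives, for all admissible $p$,
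\begin{gather}
c|p-p^\nu|^2\le\reg_\nu(p)\le C|p-p^\nu|^2,\label{eq:quad}\\
\Big|\reg_\nu(p)-\frac{\beta q}2|p-p^\nu|^2\Big|\le C(\varrho+|p-p^\nu|)\,|p-p^\nu|^2.\label{eq:local}
\end{gather}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\delta$. The constants $c,C$ do not depend on $\delta$, while $O(\cdot)$ and $o(\cdot)$ may. Take any sequence $\nu=\nu_d\in\Theta$. Passing to a subsequence, we may assume that $(\alpha,\beta)$ converges and $r(\nu)\to r\in[0,\infty]$. Write $D=D(\nu)$. Losses are nonnegative, so we may count every scheduled batch in full.

\paragraph{Step 1: random prices.}
For $v\in\R^N$ we have $v^\top Qv\ge q_\emptyset\sum_iq_iv_i^2\ge c|v|^2$. A period with random prices therefore has Fisher information at least
\[
c\,\E\big[(1,-p_1)^\top(1,-p_1)\big]\otimes\mathrm{Id}\succeq c\,\mathrm{Id}.
\]
So, conditionally on the past, every batch satisfies the hypothesis of Proposition~\ref{prop:est} with some $c_1=c_1(\delta)$. For the pilot batches $c_1=c\delta$, which gives
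\begin{equation}\label{eq:pilot}
\E|\hnu'-\nu|^2\le C\eps^2/\delta+o(\eps^2),\qquad \E|\hnu'-\nu|^4=O(\eps^4).
\end{equation}
All periods with random prices together cost at most $C\delta\sqrt{dT}$. We omit their cost from now on.

\paragraph{Step 2: large heterogeneity.}
By~\eqref{eq:quad}, Lemma~\ref{lem:prices}(b) and~\eqref{eq:pilot}, the first batch in line 2 contributes at most $C\delta^2T\eps^2/\delta=C\delta\sqrt{dT}$. Conditionally on a pilot that leads to this batch,
\[
\sigma^2\ge c\big(\|p^{\hnu'}-\mu\one\|^2+\delta\eps^2\big)\ge c\|D(\hnu')\|^2\ge c\delta^{-3}\eps^2.
\]
Also $\E[|p-\mu\one|^2\mid Z]\le|p^{\hnu'}-\mu\one|^2+C\delta\eps^2$, so~\eqref{eq:kurt} follows from Lemma~\ref{lem:prices}(a). By Proposition~\ref{prop:est}, the estimate of this batch has mean squared error at most
\[
\frac{Cd}{\delta^2T\cdot\delta^{-3}\eps^2}+o(\eps^2)=(C\delta+o(1))\eps^2.
\]
In total, line 2 contributes at most $(C\delta+o(1))\sqrt{dT}$.

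\paragraph{Step 3: the pilot is accurate.}
Let $\mathcal N$ be the event that the policy goes to line 3. On $\mathcal N$ we have $\hat r\le C\delta^{-3}$. By Lemma~\ref{lem:F}(a), the numbers $S,U,\tau_k,A_k$ then lie in a compact subset of $(0,\infty)$ that depends only on $\delta$. Moreover $\|\pc\one-p^\nu\|\le\|D(\hnu')\|+C|\hnu'-\nu|$. So each later period has conditional expected loss $O(\eps^2+|\hnu'-\nu|^2)$. By~\eqref{eq:pilot} and Cauchy--Schwarz, any set of pilot outcomes in $\mathcal N$ with vanishing probability contributes $o(\sqrt{dT})$.

If $r=\infty$, then $\|D\|/\eps\to\infty$. Since $\|D\|\le\|D(\hnu')\|+C|\hnu'-\nu|$, we get $\prob(\mathcal N)\to0$, and the proof is complete.

Now let $r<\infty$. By Lemma~\ref{lem:prices}(a,d),
\[
\|D\|_*^2\to r,\qquad |\theta|+|\gamma|\to0,\qquad \|\varrho\|\to0.
\]
By Lemma~\ref{lem:prices}(c) and Proposition~\ref{prop:est}(a), we have $D(\hnu')=D+L\xi'$ up to an error of mean squared norm $o(\eps^2)$. The same holds for $\hnu''$, with an independent $\xi''$. Both $\xi'$ and $\xi''$ are centered with covariance $O(\eps^2/d)\mathrm{Id}$. So $(D,L\xi')$, $(D,L\xi'')$ and $(L\xi',L\xi'')$ have second moments $O(\eps^4/d)$. Consequently
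\[
(D(\hnu'),D(\hnu''))_*=r+o_{\prob}(1),\qquad \|D(\hnu')\|_*^2\ge r-o_{\prob}(1).
\]
Likewise, Lemma~\ref{lem:prices}(b) gives $\pc-\bar p(\nu)=o_\prob(\eps)$. Thus, outside an event of vanishing probability,
\begin{equation}\label{eq:good}
|\hnu'-\nu|+|\hat r-r|+|\pc-\bar p(\nu)|/\eps=o(1).
\end{equation}
We condition on a pilot outcome in $\mathcal N$ that satisfies~\eqref{eq:good}. All estimates below are uniform over such outcomes. In particular, hatted baseline quantities equal the true ones up to $o(1)$.

\paragraph{Step 4: information in each batch.}
Put $j_0=S$ and $j_k=U/m$ for $k\ge1$. We claim that batch $k\ge0$, conditionally on the past, satisfies~\eqref{eq:kurt}, $\mu=p_0+o(1)$, and
\begin{equation}\label{eq:info}
n\sigma^2\ge(1-o(1))\frac{2(1-q)}\beta\,\kappa\sqrt{dT}\,j_k.
\end{equation}

In the probe batch, the price differs from $\pc\one$ with probability $O(\eps^2)$, independently of $Z$. So $\mu=\pc+O(\eps^2)$ and $\E[|p-\mu\one|^2\mid Z]=O(\eps^2)$. A period with price $\pe$ has
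\[
\E\sum_iQ_{ii}(\pe_i-\mu)^2=\frac{2(1-q)}\beta I(\pe)+o(1),
\]
and $I(\pe)\ge c\delta^2$. The expected number of these periods is $(1+o(1))S\kappa\sqrt{dT}/I(\pe)$. This gives~\eqref{eq:info}, and then~\eqref{eq:kurt}.

In batch $k\ge1$, the function $a_k$ is centered and $\|a_k\|_*=A_k+o(1)$. By Lemma~\ref{lem:prices}(a), $\|a_k\|_4=O(\eps)$. Clipping changes the price by at most $C|a_k|^2$, which is $O(\eps^2)$ in $L^2$. Hence $\mu=\pc+O(\eps)$. At the prescribed prices, $\|Q_{ii}-q(1-q)\|\to0$. By Cauchy--Schwarz and centering,
\[
\sigma^2\ge q(1-q)\|a_k+(\pc-\mu)\one\|^2-o(\eps^2)\ge q(1-q)\|a_k\|^2-o(\eps^2).
\]
Since $\tau_kA_k^2=j_k$, this gives~\eqref{eq:info}. The left side of~\eqref{eq:kurt} is $O(\eps^2)$, so the claim holds.

Let $\xi_k$ be the vector from Proposition~\ref{prop:est} for batch $k$. By part (b), $\E|\xi_{k,\theta}-p_0\xi_{k,\gamma}|^2=o(\eps^2)$. Using~\eqref{eq:info} and the definition of $\kappa$,
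\[
\E\big[\|L\xi_k\|_*^2\mid\text{past}\big]\le\frac{\beta q}{2\kappa\eps^2}\cdot\frac N{\beta^4}\cdot\frac{\beta\eps^2}{2(1-q)\kappa j_k}+o(1)=\frac1{j_k}+o(1).
\]
The $\xi_k$ are martingale differences. So $\bar\xi_k=\sum_{l\le k}j_l\xi_l/J_k$ is centered, has covariance $O(\eps^2/d)\mathrm{Id}$, and satisfies $\E\|L\bar\xi_k\|_*^2\le1/J_k+o(1)$. By Lemma~\ref{lem:prices}(c), $D(\bar\nu_k)=D+L\bar\xi_k$ up to an error of mean squared norm $o(\eps^2)$. Therefore
\begin{equation}\label{eq:align}
(D,D(\bar\nu_k))_*\to r\ \text{ in probability},\qquad \E\|D(\bar\nu_k)\|_*^2\le r+1/J_k+o(1).
\end{equation}

\paragraph{Step 5: regret.}
For a variable $Y$ that is positive on an event $G$, and nonnegative elsewhere, H\"older's inequality gives $\E[\ind_G/Y]\ge\prob(G)^{3/2}(\E Y^2)^{-1/2}$. If $r>0$, apply this with $Y=\|D(\bar\nu_{k-1})\|_*$ and with $G$ the event that the inner product in~\eqref{eq:align} is close to $r$. Since $|(D,a_k)_*|=O(1)$, we get
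\[
\E(D,a_k)_*\ge\frac{A_k\,r}{\sqrt{r+1/J_{k-1}}}-o(1)=A_k\sqrt{g_r(J_{k-1})}-o(1).
\]
For $r=0$ this bound is immediate. Clipping can only move the price toward $p^\nu$. By~\eqref{eq:local}, \eqref{eq:good} and the $L^4$ bounds, a period in batch $k$ has expected loss at most $\kappa\eps^2(\E\|a_k-D\|_*^2+o(1))$. In units of $\kappa\sqrt{dT}$, line 5 thus costs at most
\[
\sum_{k=1}^m\tau_k\Big(\hat r+A_k^2-2A_k\sqrt{g_{\hat r}(J_{k-1})}\Big)+o(1)
=\hat r+U-2\Big(\frac Um\sum_{k=1}^mg_{\hat r}(J_{k-1})\Big)^{1/2}+o(1).
\]
The equality uses the choice of $\tau_k$ and $A_k$. The function $g_{\hat r}$ is nondecreasing and at most $\hat r$. So the Riemann sum is at least $\int_S^{S+U}g_{\hat r}-U\hat r/m$, and $\sqrt{U\hat r/m}\le C\delta$.

Since $\hat\ell/\hat I=1+O(|p-\hat p_0\one|)$ with a constant independent of $\delta$, we have $\hat\ell(\pe)/\hat I(\pe)\le\hat\omega+C\delta$. In the same units, line 4 therefore costs at most
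\[
\delta^4\hat r+(\hat\omega+C\delta)S+o(1)\le\hat\omega S+C\delta+o(1).
\]
Finally, adding $\delta$ to both coordinates of a minimizer raises the objective in~\eqref{eq:F} by at most $2\delta$. Lines 4 and 5 together cost at most $F(\hat r,\hat\omega)+C\delta+o(1)$. Continuity of $F$ and $\omega$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: the prior.}
Let $\rho^2=2\kappa r\eps^2/(\beta qN)$. Draw $h\in\R^d$ with a uniform direction and with length $\rho(1+s/\sqrt d)$, where $s$ has density proportional to $(1-s^2)^2$ on $[-1,1]$. Set
\[
\gamma=-\beta^2h,\qquad\theta=p_0\gamma.
\]
Since $|h|_1\le C\eps\sqrt d\to0$, these parameters lie in $\Theta$ for large $d$. Lemma~\ref{lem:prices}(c,d) gives $r(\nu)\to r$ uniformly. The density $f$ of $h$ is proportional to $|h|^{1-d}(1-s^2)^2$. It is continuously differentiable and compactly supported, and
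\begin{equation}\label{eq:priorinfo}
\E|\nabla\log f|^2\le\Big(\frac{(1+o(1))d}\rho+\frac{C\sqrt d}\rho\Big)^2=(1+o(1))\frac{d^2}{\rho^2}.
\end{equation}

In one period, write $a=p-p_0\one$ and $b_i=\ip h{z_i}$. Then
\begin{equation}\label{eq:hard}
u_i=\alpha-\beta p_i+\beta^2a_ib_i,\qquad p^\nu=p_0\one+b+O(|b|^2),\qquad |b|\le C\eps\sqrt d.
\end{equation}
The second formula follows from the derivatives computed in Appendix~\ref{app:prices}. It suffices to treat a subsequence on which the Bayes regret is $O(\sqrt{dT})$. By~\eqref{eq:quad}, we then have
\begin{equation}\label{eq:budget}
\sum_t\E\big(|a_t|^2+|b_t|^2\big)=O(\sqrt{dT}).
\end{equation}

\paragraph{Step 2: small and large price changes.}
Choose $\eta\to0$ with $\eps\sqrt d=o(\eta)$. Call a price vector \emph{near} if $|a|\le\eta$, and \emph{far} otherwise. Let $a'=a\ind_{\rm near}$.

For near prices, \eqref{eq:local} and~\eqref{eq:hard} give $\reg_\nu(p)=\frac{\beta q}2|a-b|^2+o(|a|^2+|b|^2)$. Also $I(p)=(1+o(1))\frac{\beta q}2|a|^2$. For far prices $|b|=o(|a|)$, so~\eqref{eq:loss} gives $\reg_\nu(p)=\ell(p)+o(|a|^2)$. In both cases, uniformly,
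\begin{equation}\label{eq:split}
\reg_\nu(p)\ge\frac{\beta q}2|a'-b|^2+\omega I(p)\ind_{\rm far}-o(|a|^2+|b|^2).
\end{equation}
Define the deterministic quantities
\[
U_t=\frac{\beta q\,\E|a'_t|^2}{2\kappa\sqrt{dT}},\qquad
S_t=\frac{\E[I(p_t)\ind_{\rm far}]}{\kappa\sqrt{dT}},\qquad
J_t=\sum_{k\le t}(U_k+S_k).
\]
Let $U=\sum_tU_t$ and $S=\sum_tS_t$. Both are $O(1)$ by~\eqref{eq:budget}.

\paragraph{Step 3: how much can be learned.}
By~\eqref{eq:hard}, the trace of the conditional Fisher information about $h$ in one period is
\[
\beta^4\sum_{i,j}Q_{ij}a_ia_j\ip{z_i}{z_j}.
\]
By Hoeffding's inequality, with probability $1-O(T^{-2})$ all the inner products satisfy
\[
|\ip{z_i}{z_j}-d\ind_{i=j}|\le C\sqrt{d\log T}=o(d).
\]
Also $Q_{ii}=(1+o(1))q_i^0(1-q_i^0)$ uniformly. So the expected trace is at most
\[
(1+o(1))\,2\beta^3(1-q)\,d\,\E I(p)+O(d/T^2).
\]

Let $\mathcal F_t$ be the history through period $t$, including the policy's random seed, and let $\hat h_t=\E[h\mid\mathcal F_t]$. Scores from different periods are martingale differences, so their informations add. The van Trees inequality~\cite{GL} states that
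\[
\E|h-\hat h_t|^2\ge\frac{d^2}{\E|\nabla\log f|^2+\E\tr\mathcal I_t(h)},
\]
where $\mathcal I_t$ is the Fisher information of the history. We insert~\eqref{eq:priorinfo} and use the identity $2\beta^3(1-q)\kappa\rho^2/\eps^2=r$. This gives $\E|h-\hat h_t|^2\ge(1-o(1))\rho^2/(1+rJ_t)$. Since $\E|h|^2=(1+o(1))\rho^2$, we obtain, uniformly in $t$,
\begin{equation}\label{eq:post}
\E|\hat h_t|^2\le\frac{\rho^2}r\big(g_r(J_t)+o(1)\big).
\end{equation}

\paragraph{Step 4: the control problem.}
The vector $a'_t$ is a function of $(\mathcal F_{t-1},Z_t)$, and $Z_t$ is independent of $(h,\mathcal F_{t-1})$. Hence
\[
\E\ip{a'_t}{b_t}=\E\sum_ia'_{it}\ip{\hat h_{t-1}}{z_{it}}\le\big(\E|a'_t|^2\cdot N\,\E|\hat h_{t-1}|^2\big)^{1/2}.
\]
Summing~\eqref{eq:split} and using~\eqref{eq:budget} and~\eqref{eq:post},
\begin{equation}\label{eq:control}
\frac{\E\,\Regret^\pi(\nu)}{\kappa\sqrt{dT}}\ge r+\omega S+U-2\sum_t\sqrt{U_t\,g_r(J_{t-1})/T}-o(1).
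\end{equation}
By Cauchy--Schwarz and the monotonicity of $g_r$,
\[
\Big(\sum_t\sqrt{U_t\,g_r(J_{t-1})/T}\Big)^2\le\sum_tU_t\,g_r\Big(S+\sum_{k<t}U_k\Big)\le\int_S^{S+U}g_r.
\]
So the normalized regret is at least the objective in~\eqref{eq:F} at $(S,U)$, minus $o(1)$. This proves the main claim.

For (i), choose $\eta$ so that all prices are near. Then $S=0$, and the objective is at least $F(r,1)$.

For (ii), suppose that only the first $T_0=o(T)$ purchases are used. For $t>T_0$ we may then replace $\hat h_{t-1}$ by $\hat h_{T_0}$, and hence $J_{t-1}$ by $J_{T_0}$ in~\eqref{eq:control}. For these periods,
\[
U_t-2\sqrt{U_t\,g_r(J_{T_0})/T}\ge-g_r(J_{T_0})/T.
\]
The square roots with $t\le T_0$ sum to $O(\sqrt{T_0/T})$. Since $\omega\le1$, the normalized regret is at least $r+\omega J_{T_0}-g_r(J_{T_0})-o(1)$, which gives (ii).

For (iii), Lemma~\ref{lem:F}(b) forces $J_T\to0$, and~\eqref{eq:post} gives the claim. \qed

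\subsection{Proof of Corollary~\ref{cor:main}}

Parts (a) and (b) follow from the two theorems and Lemma~\ref{lem:F}, because the best single price has regret $V(\nu)=\kappa r(\nu)\sqrt{dT}$.

For (c), put $y=\beta p_0$. Then $y-1=Ne^{\alpha-y}$, so uniformly on $\mathcal A$ we have $y\sim\log N$, $Nq\to1$ and $\kappa\to1/(2\beta)$. With $s_i=\beta(p_i-p_0)\ge-y$,
\[
\frac{\ell(p)}{I(p)}=2(1-q)\frac{\sum_iq_i^0\chi(s_i)}{\sum_iq_i^0(1-q_i^0)s_i^2}\ge2(1-q)\frac{\chi(-y)}{y^2},
\]
because $\chi(s)/s^2=\int_0^1(1-t)e^{ts}dt$ is increasing. At $p=(0,p_0,\dots,p_0)$, the ratio equals this lower bound divided by $1-q_1^0$. There
\[
q_1^0=\frac{e^\alpha}{1+e^\alpha+(N-1)e^{\alpha-y}}\to0.
\]
Thus $\omega\sim2/y\sim2/\log N$, and Lemma~\ref{lem:F}(c) gives the asymptotics of $C_N$. \qed

\section{Proof of Proposition~\ref{prop:bench}}

The right side of the equation for $B$ is positive and decreasing in $B$, so the solution is unique. Put $p_i^*=1/\beta_i+B$ and $s_i=\beta_i(p_i-p_i^*)$. Then $B=\sum_i\beta_i^{-1}e^{u_i+s_i}$ and $p_i-B=(1+s_i)/\beta_i$. Therefore
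\[
B-R(p)=q_\emptyset\Big(B-\sum_i(p_i-B)e^{u_i}\Big)=\sum_i\frac{q_i}{\beta_i}(e^{s_i}-1-s_i).
\]
This is nonnegative and vanishes only at $p=p^*$. \qed

\section{Proof of Lemma~\ref{lem:prices}}\label{app:prices}

\paragraph{Part (a).}
Write $y=\bar p(\nu)$, which lies in $[c,p_{\max}]$, and define
\[
G_i=\beta_iy-1-\sum_je^{\alpha_j-\beta_jy}.
\]
We first show that $|G|\asymp|D(\nu)|$ pointwise. At the price $y\one$ we have $R=y(1-q_\emptyset)$, so
\[
\frac{q_\emptyset}{\beta_i}G_i=y-\frac1{\beta_i}-R(y\one)=y-p_i^\nu+\reg_\nu(y\one).
\]
By~\eqref{eq:quad}, this gives $|G|\le C|y\one-p^\nu|$. It also gives the reverse inequality when $|y\one-p^\nu|$ is small. If $G=0$, then $R(y\one)=\sum_i(y-R(y\one))e^{\alpha_i-\beta_iy}$ solves the equation for $B$, and so $y\one=p^\nu$. The variables $(y,(\alpha_i,\beta_i)_i)$ range over a compact set that does not depend on $d$. The reverse inequality therefore holds everywhere.

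Let $w=\theta-y\gamma$ and $e_0=e^{\alpha-\beta y}$. Then
\[
G_i=\lambda_i-e_0\sum_j\chi(\ip w{z_j}),
\]
where $\lambda_i$ is affine in $Z$ and its coefficient on $z_i$ is $y\gamma-e_0w$. Since $|w|_1\le C$, we have $\|\chi(\ip w{z_j})\|_4\le C|w|^2$. We show below that
\begin{equation}\label{eq:nonaffine}
\|G_i\|\ge c|w|^2.
\end{equation}
Given this, $\|\lambda_i\|\le C\|G_i\|$, and hence $\|G_i\|_4\le C\|\lambda_i\|+C|w|^2\le C\|G_i\|$. Also $|y\gamma-e_0w|\le\|\lambda_i\|$. Together with~\eqref{eq:nonaffine}, this gives $|\gamma|^2+|\theta|^2\le C\|G_i\|$. This proves (a).

If $N\ge2$, condition on all products except one $j\ne i$. This gives
\[
\|G_i\|^2\ge e_0^2\operatorname{Var}(e^{\ip w{z_j}})\ge c|w|^2\ge c|w|^4.
\]

If $N=1$, let $\operatorname{dist}$ denote the $L^2$ distance to the affine functions. Then $\|G_1\|\ge e_0\operatorname{dist}(e^{\ip w{z_1}})$. Let $\zeta_k$ be the coordinates of $z_1$, and put $\phi_k=e^{w_k\zeta_k}/\E e^{w_k\zeta_k}-1$. Then $e^{\ip w{z_1}}=M\prod_k(1+\phi_k)$ with $M\ge1$. The terms in the expansion of this product are orthogonal, so
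\[
\operatorname{dist}^2(e^{\ip w{z_1}})\ge\sum_k\operatorname{dist}^2(\phi_k)+\sum_{k<l}\|\phi_k\|^2\|\phi_l\|^2.
\]
On $[-K,K]$ we have $|\phi_k'|\ge c|w_k|$ and $\phi_k''\ge cw_k^2$. The first bound gives $\|\phi_k\|\ge c|w_k|$.

To use the second, take three independent copies of $\zeta_k$. For a function $\phi$, let $\Lambda_\phi$ be the determinant with rows $(1,\zeta,\phi(\zeta))$ at these three points. The Gram determinant identity gives $\E\Lambda_\phi^2=6\operatorname{dist}^2(\phi)$. The mean value theorem for divided differences gives $|\Lambda_{\phi_k}|\ge cw_k^2|\Lambda_{\zeta^2}|$. By Assumption~\ref{ass:features}, $\operatorname{dist}(\phi_k)\ge cw_k^2$. Summing proves~\eqref{eq:nonaffine}.

\paragraph{Parts (b) and (c).}
The prices are a smooth function of $(\alpha_j,\beta_j)_j$ on a fixed compact convex set. Implicit differentiation gives
\[
dp_i^\nu=-\frac{d\beta_i}{\beta_i^2}+\sum_j\frac{q_j(p^\nu)}{\beta_j}\,(d\alpha_j-p_j^\nu\,d\beta_j).
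\]
Passing from $\nu$ to $\nu'$ changes the arguments by at most $C|\Delta|$ in $L^4$. Taylor's formula then gives (b). The arguments for $\nu$ are within $C(|\theta|+|\gamma|)$ of the baseline in $L^4$. Evaluating the derivative at the baseline and subtracting the mean gives (c).

\paragraph{Part (d).}
We have $\|p^\nu-y\one\|^2=\|D(\nu)\|^2+N(y-\bar p(\nu))^2$, so~\eqref{eq:quad} gives the first claim. It also shows that the best $y$ satisfies $\|p^\nu-y\one\|\le C\|D(\nu)\|$. For such $y$, part (a) and~\eqref{eq:local} give
\[
\E\,\reg_\nu(y\one)=(1+o(1))\frac{\beta q}2\|p^\nu-y\one\|^2
\]
as $\|D(\nu)\|\to0$. Minimizing over $y$ gives the second claim. \qed

\section{Proof of Proposition~\ref{prop:est}}

\paragraph{Part (a).}
Let $\tilde X_t$ have rows $(x_{it},-p_{it}x_{it})$, whose squared norms are at most $Cd$. Let $\mathcal L$ be the negative log-likelihood of the batch. Its Hessian is $\sum_t\tilde X_t^\top Q_t\tilde X_t$, which has mean $H$ at $\nu$. Put
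\[
G=-\nabla\mathcal L(\nu),\qquad \xi=H^{-1}G,\qquad Y=|H^{-1/2}G|.
\]
Then $\xi$ is centered with covariance $H^{-1}$. The vector $H^{-1/2}G$ is a sum of independent centered vectors of norm $O(\eps)$. Hence $\E Y^2=2d+2$ and $\E Y^4=O(d^2)$.

We use the matrix Chernoff bound~\cite{Tropp}. If independent positive semidefinite $k\times k$ matrices have norms at most $M$ and means that sum to $\mathrm{Id}$, then their sum is within $s\in(0,1)$ of $\mathrm{Id}$ in operator norm, except with probability $2ke^{-s^2/(3M)}$. We apply it to the summands of $H^{-1/2}\nabla^2\mathcal L(\nu)H^{-1/2}$, with $M=O(\eps^2)$ and $s=\sqrt\eps$. Since $d\le\eps^{-2}$ for large $d$, the event
\[
\mathcal E=\big\{(1-\sqrt\eps)H\preceq\nabla^2\mathcal L(\nu)\preceq(1+\sqrt\eps)H\big\}
\]
has probability $1-o(\eps^4)$.

Next we compare Hessians at different parameters, as in the self-concordant analysis of~\cite{Bach}. The form $v^\top Qv$ is the variance of the chosen coordinate of $v$, with $v_\emptyset=0$. Changing each utility by at most $s$ changes each probability, and hence this variance, by a factor in $[e^{-2s},e^{2s}]$. So for $\nu'\in\Theta^+$,
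\begin{equation}\label{eq:sc}
e^{-C|\nu'-\nu|_1}\nabla^2\mathcal L(\nu)\preceq\nabla^2\mathcal L(\nu')\preceq e^{C|\nu'-\nu|_1}\nabla^2\mathcal L(\nu).
\end{equation}

Let $\Delta=\hnu-\nu$. On $\mathcal E$, the Hessian is at least $cH$ throughout the convex set $\Theta^+$. Then $\mathcal L(\hnu)\le\mathcal L(\nu)$ implies $|H^{1/2}\Delta|\le CY$, so $|\Delta|=O(Y\eps/\sqrt d)$. Off $\mathcal E$ we have $|\Delta|\le C$. Thus $\E|\Delta|^4=O(\eps^4)$.

Let $\mathcal E'=\mathcal E\cap\{Y\le\sqrt d\,(\eps\sqrt d)^{-1/2}\}$. Its probability tends to one, and on it
\[
|\Delta|_1\le C\sqrt d\,|\Delta|=O\big((\eps\sqrt d)^{1/2}\big)=o(1).
\]
So $\hnu$ is interior to $\Theta^+$, and $G=\bar H\Delta$, where $\bar H$ is the average Hessian on the segment from $\nu$ to $\hnu$. By~\eqref{eq:sc}, $\|H^{-1/2}\bar HH^{-1/2}-\mathrm{Id}\|_{\rm op}=o(1)$. Therefore $|\Delta-\xi|\le o(1)\,Y\eps/\sqrt d$ on $\mathcal E'$. The complement of $\mathcal E'$ contributes $o(\eps^2)$ to $\E|\Delta-\xi|^2$, by Cauchy--Schwarz and the fourth moment bounds. This proves (a).

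\paragraph{Part (b).}
Let $\bar Q=\E\sum_iQ_{ii}\in[c,C]$. Change coordinates to
\[
\psi=\Gamma\nu=\Big(\bar Q^{1/2}\big[(\alpha,\theta)-\mu(\beta,\gamma)\big],\ \sigma(\beta,\gamma)\Big).
\]
Then $u_i=\ip\psi{(f_{i1}x_i,f_{i2}x_i)}$, with $f_{i1}=\bar Q^{-1/2}$ and $f_{i2}=-(p_i-\mu)/\sigma$. The information per period in these coordinates is a matrix $\tilde H$ with blocks
\[
\tilde H^{kl}=\sum_{i,j}\E\big[\varphi_{ij}^{kl}\,x_ix_j^\top\big],\qquad \varphi_{ij}^{kl}=\E[Q_{ij}f_{ik}f_{jl}\mid Z],\qquad k,l\in\{1,2\}.
\]
The definitions of $\mu$ and $\sigma$ give $\sum_i\E\varphi_{ii}^{kl}=\ind_{k=l}$. Condition~\eqref{eq:kurt} gives $\|\varphi_{ij}^{kl}\|=O(1)$.

By independence of the coordinates, the entries of $x_ix_j^\top-\ind_{i=j}\mathrm{Id}$ are orthogonal in $L^2$, apart from the symmetry when $i=j$. Their norms are at most $K$. Bessel's inequality therefore yields
\[
\|\tilde H-\mathrm{Id}\|_{\rm F}=O(1).
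\]
In particular, only $O(\sqrt d)$ eigenvalues of $\tilde H$ are below $1-d^{-1/4}$. Let $P$ project onto their eigenvectors. Then $\tilde H^{-1}\preceq(1+o(1))\mathrm{Id}+\tilde H^{-1}P$. Returning to the original coordinates,
\[
H^{-1}\preceq\frac{1+o(1)}n\,\Gamma^{-1}\Gamma^{-\top}+\Xi,
\]
where $0\preceq\Xi\preceq H^{-1}$ and $\Xi$ has rank $O(\sqrt d)$. Thus $\tr\Xi=O(\eps^2/\sqrt d)$. The matrix $\Gamma^{-1}\Gamma^{-\top}/n$ is the covariance of a vector whose $\psi$ coordinates are uncorrelated with variance $1/n$. Reading off the variances of $\gamma$, of $\theta-\mu\gamma$, and of the whole vector gives the three bounds. \qed

\section{Proof of Lemma~\ref{lem:F}}

Write $\Phi(S,U)=r+\omega S+U-2(\int_S^{S+U}g_r)^{1/2}$ for the objective. Since $g_r\le r$,
\begin{equation}\label{eq:coercive}
\Phi(S,U)\ge\omega S+(\sqrt U-\sqrt r)^2.
\end{equation}
Since $g_r$ is nondecreasing, the choice $U=g_r(S)$ gives $\Phi\le\omega S+r/(1+rS)$. At $S=\omega^{-1/2}$ this is less than $2\sqrt\omega$. Hence $F<2\sqrt\omega\le2$.

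\paragraph{Part (a).}
The bound $F<2$ and~\eqref{eq:coercive} give the bounds on minimizers, and hence continuity. We have $\Phi\ge0$ and $\Phi(0,0)=r$. Also $\Phi(0,r)\le2\log(1+r^2)/r$, which tends to zero as $r\to\infty$.

\paragraph{Part (b).}
Since $g_r(J)\le r^2J$, the integral is at most $r^2U(S+U/2)$. By the AM--GM inequality,
\[
\omega S+U=\omega(S+U/2)+(1-\omega/2)U\ge2r_c\sqrt{U(S+U/2)}.
\]
Thus $\Phi\ge r+(1-r/r_c)(\omega S+U)$, and $F=r$ for $r\le r_c$. Conversely, take $(S,U)=t(1-\omega,\omega)$. As $t\downarrow0$,
\[
\Phi=r+2tr_c(r_c-r)+O(t^2),
\]
which is less than $r$ when $r>r_c$ and $t$ is small.

\paragraph{Part (c).}
By (a) the maximum over $r$ is attained, so it is less than $2\sqrt\omega$. For the lower bound take $r=1$. If $U>4$, then~\eqref{eq:coercive} gives $\Phi>1\ge2\sqrt\omega-5\omega$. If $U\le4$, the integral is at most $Ug_1(S+U)$, so
\[
\Phi\ge\omega S+1-g_1(S+U)\ge\omega S+\frac1{5+S}\ge2\sqrt\omega-5\omega.
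\]
This completes the proof. \qed

\end{document}
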